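# QUADRATIC MAX–MIN PROBLEMS WITH FEW QUADRATIC CONSTRAINTS: A COMPLEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function can be minimized in polynomial time under any fixed number of quadratic constraints, with or without a duality gap. We determine for which feasible sets this tractability survives when the minimization is the inner problem of a quadratic max–min problem. Both players have bounded, uncoupled feasible sets with a fixed number of constraints, and the active inner constraints have linearly independent gradients. Call the inner set *flat* if any two constraints that are active together have a nontrivial linear combination that is a product of two affine functions. On flat sets, the problem can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, for every quadratic payoff. On every polynomial-time computable sequence of non-flat sets, one in each large dimension, it is NP-hard even if the outer set is a ball. For explicit pairs of nearly round ellipsoids it is strongly NP-hard. Finally, approximating the value of a quadratic game with $k\ge3$ alternating moves in balls is complete for level $k-2$ of the polynomial hierarchy. Taking the last set from such a non-flat sequence raises the level to $k-1$.

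**Mathematics Subject Classification.** 90C20, 90C26, 90C47, 90C60.

*Keywords.* Quadratically constrained quadratic programming, max–min problem, robust optimization, convex quadratic relaxation, CDT problem.

## 1. INTRODUCTION

We are concerned with the problem

$$v^*:=\max_{u\in U}\ p^*(u),\qquad p^*(u):=\min_{x\in F}\ q(u,x).\tag{MM}$$

Here $q(u,x)=x^TAx+2a(u)^Tx+q_0(u)$, with $a$ affine and $q_0$ quadratic, and

$$F=\{x\in\mathbb R^n:\ g_i(x):=x^TB_ix+2b_i^Tx+\beta_i\le0,\ i=1,\dots,m\}.$$

The set $U$ is also given by at most $m$ quadratic inequalities. The number $m$ is fixed, both dimensions are part of the input, and no convexity is assumed. After a change of sign, (MM) is the robust counterpart of a quadratic problem with uncertainty set $F$. Implementation errors lead to models of this kind [6].

The inner problem has been studied extensively. For $m=1$ it is the generalized trust-region subproblem, which has no duality gap under the Slater condition. For $m=2$ it includes the Celis–Dennis–Tapia (CDT) problem [12], where a gap can occur [1] and stronger relaxations are still being developed [11]. Hamdi, Taati and Almaadeed [14] treat two constraints, one of them convex. Extending [15, 18], they give conditions under which a convex quadratic relaxation (CQR) is exact, and they ask for equally simple relaxations that are exact more generally.

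The inner problem is, however, solvable in polynomial time for every fixed $m$, whatever the gap [2, 9, 13]; see also [21]. One might conclude that exactness conditions matter only for speed. Problem (MM) shows otherwise. An exact CQR turns the inner minimum into a maximum over a few multipliers, which merges with the outer maximum. An algorithm for the inner problem only evaluates $p^*$ at one point at a time.

In this paper, we classify the inner sets $F$ that are bounded and satisfy the linear independence constraint qualification. They fall into two classes, *flat* and *curved*, which can be told apart in polynomial time.

- On flat sets, (MM) can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, for every payoff and every bounded $U$ (Theorem 3.3). Strong duality is not required.
- On *every* polynomial-time computable sequence of curved sets $F_n\subset\mathbb R^n$, the problem is NP-hard, even if $U$ is a ball (Theorem 4.6). The reduction chooses only the ball and the payoff, whose coefficients have polynomially many bits. For explicit pairs of ellipsoids, polynomially bounded coefficients suffice.
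- With more alternating moves in balls, each additional move costs exactly one level of the polynomial hierarchy (Theorem 4.7).

For example, a CDT inner problem with one linearized equation gives a polynomial problem, whereas two linearized equations give an NP-hard one.

Section 2 defines the two classes. Section 3 gives the algorithm. Section 4 proves the hardness results and compares them with the literature.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, and $t_+=\max\{t,0\}$. A count is *bounded* if it has an upper bound depending only on $m$. Running times refer to the bit model.

## 2. FLAT AND CURVED FEASIBLE SETS

We use the following assumptions.

**Assumption 2.1.** *The data are rational. The sets $U$ and $F$ are nonempty and lie in balls about the origin whose radii are part of the input.*

**Assumption 2.2.** *At every point of $F$, the gradients of the active constraints are linearly independent.*

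A polynomial of degree at most two is *reducible* if it is a product of two real affine functions. Constant factors are allowed, so affine functions are reducible. Two constraints *meet* if both vanish at some point of $F$. Exactly one of the following conditions holds.

**Condition 1** ($F$ is *flat*). Every pair of constraints that meet has a reducible nontrivial linear combination.

**Condition 2** ($F$ is *curved*). Some pair of constraints that meet has no such combination.

**Example 2.3.** Intersections of balls, complements of balls and half-spaces are flat. So is one arbitrary quadratic constraint together with half-spaces and slabs.

Now take the CDT set $\{\|x\|^2\le1,\ \|Ex+e\|^2\le1\}$, where $E$ has $r$ independent rows. It is flat for $r=1$. It is curved if $2\le r\le n-3$ and the constraints meet. Indeed, the second constraint is not reducible, and a combination involving the first has a Hessian of rank at least $n-r\ge3$.

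We compute with real algebraic numbers of polynomial degree and bit size. A bounded number of them generate a field in which arithmetic, linear algebra, sign determination and approximation take polynomial time [3]. Nonzero numbers of this kind have absolute values between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

**Theorem 2.4** ([13], Thm. 1.2). *Let $Q:\mathbb R^n\to\mathbb R^k$ have components of degree at most two, and let $p$ be a polynomial of degree $d$ in $k$ variables, all with integer coefficients. Real univariate representations of points meeting every connected component of $\{p(Q(X))=0\}$ can be computed in $(dn)^{O(k)}$ arithmetic operations. Their degrees are at most $(dn)^{O(k)}$, and all bit sizes are at most $(dn)^{O(k)}$ times that of the input.*

We need a version for the partly quadratic systems considered in [4].

**Lemma 2.5.** *Fix $k$. Consider a Boolean combination of at most $k$ sign conditions on polynomials $P_i(\mu,u)$, where $\mu\in\mathbb R^k$ and $u$ has any length. Suppose that the $P_i$ are densely encoded in $\mu$, have degree at most two in $u$, and have coefficients in a given real number field. Then one can decide solvability, and find an algebraic solution, in polynomial time.*

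*Proof.* Treat a generator of the field as another scalar variable, specified by its minimal polynomial and an isolating interval. Go through the admissible sign patterns, and replace each condition $\pm P_i>0$ by $\pm s_i^2P_i=1$ with a new scalar $s_i$. We may thus assume that the system consists of equations $P_i=0$ with integer coefficients and degree at most $d$ in $\mu$.

Put $X_0=(1,u)$, and introduce a vector $X_\alpha$ for each multi-index with $0<|\alpha|\le d$. The equations

$$\sum_{|\alpha|<d}\|X_{\alpha+e_l}-\mu_lX_\alpha\|^2=0\qquad\text{for all }l$$

force $X_\alpha=\mu^\alpha X_0$. Each left side is a polynomial in $\mu_l$ and three quadratic functions of $X$. Each $P_i$ becomes a single quadratic function $\sum_\alpha X_\alpha^TM_{i\alpha}X_0$. Apply Theorem 2.4 to the sum of the squares of all these equations. $\square$

**Remark 2.6.** Condition 1 can be tested in polynomial time. Lemma 2.5 decides whether two constraints meet. A quadratic is reducible exactly when its homogenized matrix has at most one positive and at most one negative eigenvalue. Along a pencil, this is a univariate condition on the coefficients of the characteristic polynomial. Finding the factors then takes one square root.

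## 3. GLOBAL OPTIMIZATION OVER FLAT SETS

To *solve* (MM) means to compute, for a given rational $\varepsilon\in(0,1)$, a number within $\varepsilon$ of $v^*$ and an algebraic point $u\in U$ with $p^*(u)\ge v^*-\varepsilon$. Polynomial time means polynomial in the input size and $\log(1/\varepsilon)$.

We shall express $p^*(u)\ge t$ in the form required by Lemma 2.5. A list of all stationary points of the inner problem would be too long for this purpose. We need a bounded list of candidates, together with a certificate of bounded size that the list is complete.

**Lemma 3.1.** *Suppose that Assumptions 2.1, 2.2 and Condition 1 hold. One can compute in polynomial time a bounded number of sets $\{x\in\mathcal A:G(x)=0\}$, called pieces, where $\mathcal A$ is an affine subspace and $G$ is the restriction of a constraint to $\mathcal A$, with the following property. Every $x\in F$ with nonempty active set $I$ lies on a piece on which all $g_i$, $i\in I$, vanish and for which $\nabla G(x)\ne0$.*

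*Proof.* Fix a factorization of every reducible constraint, and a factorized combination of every pair that meets. Form all pieces from one constraint and the common zero set of some of these factors.

Given $x$, choose $i\in I$, with $g_i$ not reducible if possible. For every other $j\in I$, one of the fixed identities reads

$$\alpha_jg_i+\gamma_jg_j=\ell_j\ell_j',\qquad\gamma_j\ne0.$$

If $g_i$ is not reducible, this is the identity of the pair. Otherwise it is the factorization of $g_j$.

The left side vanishes at $x$ with nonzero gradient. Hence exactly one factor, say $\ell_j$, vanishes at $x$, and $\nabla\ell_j$ is a nonzero multiple of $\alpha_j\nabla g_i(x)+\gamma_j\nabla g_j(x)$. Let $\mathcal A$ be the common zero set of the $\ell_j$, and let $G=g_i|_{\mathcal A}$. All active constraints vanish on this piece, and Assumption 2.2 gives $\nabla G(x)\ne0$. $\square$

Call a symmetric pencil $H(\mu)=A+\mu B$ *simple* if $\det H(\mu)$ has degree $\operatorname{Rank}(B)$ and no multiple roots. For a sphere, Martínez [20] controlled local minimizers through the convexity of the secular function. The next lemma provides a substitute that needs no definite combination of $A$ and $B$.

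**Lemma 3.2.** *Let $H(\mu)=A+\mu B$ be simple, let $G(x)=x^TBx+2b^Tx+\beta$, and put*

$$x(\mu)=-H(\mu)^{-1}(a+\mu b),\qquad\varphi_0(\mu)=G(x(\mu)).$$

*Let $\Omega$ be the set of $\mu$ for which $H(\mu)$ has at most one negative eigenvalue. Then $\Omega$ can be divided, independently of $a$, into a bounded number of points and open intervals. On each interval $J$, the matrix $H$ is nonsingular and there are functions $\varphi_1,\varphi_2$ such that:*

1. *$\varphi_2$ is monotone on $J$;*
2. *for $k=0,1$, the derivative $\varphi_k'$ is $\varphi_{k+1}$ times a continuous function without zeros on $J$;*
3. *each $\varphi_k$ has degree at most two in $a$, and its coefficients are rational functions of $\mu$ with no poles in $J$ and poles of bounded order at the ends of $J$, including infinite ends.*

*All these objects are computable in polynomial time.*

*Proof.* A simple pencil is congruent to a direct sum of two kinds of blocks [19]. The $1\times1$ blocks are nonzero affine functions $h(\mu)$. In addition, each pair of nonreal roots gives a $2\times2$ block, which is indefinite for every real $\mu$.

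Let $\mu'<\mu''$ belong to $\Omega$. A root strictly between them comes from a block that is negative at $\mu'$ or at $\mu''$, so there are at most two such roots. Consequently $\Omega$ consists of at most four roots and at most five components of $\{\det H\ne0\}$. Fix one component. All blocks are positive on it, with at most one exception.

We have $\varphi_0=d'$, where

$$d(\mu)=\mu\beta-(a+\mu b)^TH(\mu)^{-1}(a+\mu b).$$

Put $\psi=d''$. A $1\times1$ block $h$ contributes $-\ell^2/h$ to $d$, with $\ell$ affine in $\mu$. It therefore contributes $-2(\ell'h-\ell h')^2h^{-3}$ to $\psi$, which is a nonpositive constant times $h^{-3}$. A $2\times2$ block with roots $\zeta,\bar\zeta$ contributes a term $\operatorname{Re}\big(c(\mu-\zeta)^{-3}\big)$ to $\psi$.

If the exceptional block has a root $\zeta$, real or not, set

$$\pi(\mu)=(\mu-\zeta)(\mu-\bar\zeta),\qquad\omega(\mu)=\operatorname{Re}\,(\mu-\zeta)^{-3}.$$

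If it is constant or absent, set $\pi=\omega=1$. Define

$$\mathcal Df=\pi f''+4\pi'f'+6\pi''f.$$

For an affine function $h$, direct differentiation gives

$$\mathcal D(h^{-3})=12h^{-5}\left(\pi h'^2-\pi'h'h+\tfrac12\pi''h^2\right).\tag{3.1}$$

By Taylor's formula, the bracket equals $h'^2\pi(e)$ if $h$ has a root $e$. It equals $\pi''h^2/2$ if $h$ is constant. Thus $\mathcal D$ annihilates $\omega$ and the contribution of the exceptional block. For every positive block, (3.1) is nonnegative. Hence $\mathcal D\psi\le0$, whatever the vector $a$.

Divide the component at the zeros of $\omega$, of which there are at most three, and set

$$\varphi_1=\psi/\omega,\qquad\varphi_2=\pi^4(\psi'\omega-\psi\omega').$$

Then

$$\varphi_0'=\omega\varphi_1,\qquad\varphi_1'=\frac{\varphi_2}{\pi^4\omega^2},\qquad\varphi_2'=\pi^3\omega\,\mathcal D\psi.$$

This proves (1) and (2). Property (3) holds because $H^{-1}$ has simple poles and is bounded at infinity. The division and the numbers $\zeta$ are found from the roots of $\det H$ and the inertia of $H$ between them. $\square$

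**Theorem 3.3.** *Fix $m$. Under Assumptions 2.1, 2.2 and Condition 1, problem (MM) can be solved in deterministic polynomial time.*

*Proof.* **Step 1: perturbation.** We first make $A$ nonsingular and make the pencil of every piece simple. The pencil of a piece is formed from the quadratic parts of $q(u,\cdot)$ and $G$ on $\mathcal A$.

For each piece, diagonalize the quadratic part of $G$ by congruence. This yields a symmetric matrix $D_j$ that gives a simple pencil in place of $A$. Let $D_0$ be the identity, and consider $A+\sum_j\delta_jD_j$. Each requirement says that a determinant, a leading coefficient or a discriminant does not vanish. These are polynomials of degree $O(n^2)$ in boundedly many variables $\delta_j$. None is identically zero, as one sees by letting the relevant $\delta_j$ tend to infinity. A search over a small grid of polynomial size therefore finds a perturbation that works and changes $q$ by at most $\varepsilon/4$ on $U\times F$. We keep the same notation for the perturbed problem.

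**Step 2: candidates.** Fix $u$. The first candidate is $-A^{-1}a(u)$. The others come from Lemma 3.2, applied in coordinates on each piece.

For each single point $\mu$ in the division of $\Omega$, take the solutions of

$$H(\mu)x=-(a+\mu b),\qquad G(x)=0.\tag{3.2}$$

There are at most two. Indeed, if $H(\mu)$ is singular, its kernel is spanned by a vector $z$ with $z^TBz\ne0$, since the root is simple.

For each interval $J$, choose between one and six points of $J$. Call this list *valid* if, on every subinterval into which it divides $J$, none of $\varphi_0,\varphi_1,\varphi_2$ has limits of strictly opposite signs at the two ends. The points $x(\mu)$ with $\mu$ in the list are candidates.

A valid list exists. By Lemma 3.2, the functions $\varphi_2,\varphi_1,\varphi_0$ change sign at most once, twice and three times, respectively. We may list these sign changes, or any one point if there are none.

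Moreover, every valid list contains all zeros of $\varphi_0$ in $J$, unless $\varphi_0\equiv0$. On each subinterval, the monotone function $\varphi_2$ does not change sign. So $\varphi_1$ is monotone there and does not change sign, and the same then follows for $\varphi_0$. An interior zero would make the rational function $\varphi_0$ vanish on an interval.

**Step 3: some candidate is optimal.** Fix any valid lists. Let $x^*$ be a global minimizer of the inner problem whose active set $I$ is maximal. If $I$ is empty, $x^*$ is the first candidate.

Otherwise take the piece given by Lemma 3.1. Near $x^*$ it lies in $F$, so $x^*$ is a local minimizer on the piece, with a multiplier $\mu^*$. By the second-order necessary condition, $H(\mu^*)$ is positive semidefinite on a hyperplane. Hence $\mu^*\in\Omega$. By Step 2, $x^*$ is a candidate unless $\mu^*$ lies in an interval $J$ on which $\varphi_0\equiv0$.

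In that case the curve $x(J)$ lies on the piece, and the objective is constant along it because $d'=\varphi_0=0$. The set $\{\mu\in J:x(\mu)\in F\}$ is closed in $J$. It is also open, because maximality of $I$ makes all other constraints inactive at these points. So the whole curve is optimal, including its listed points.

**Step 4: the formula.** We have shown that $p^*(u)\ge t$ if and only if there are valid lists for which every candidate $x$ satisfies

$$x\notin F\quad\text{or}\quad q(u,x)\ge t.\tag{3.3}$$

The listed multipliers are boundedly many scalar variables. Each $x(\mu)$ is affine in $u$, with a denominator that depends only on $\mu$. After clearing denominators, (3.3) and the signs of the $\varphi_k$ at listed points have the form required by Lemma 2.5. By Lemma 3.2(3), the sign of a limit at an end of $J$ is determined by boundedly many Laurent coefficients, each of degree at most two in $u$.

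For a singular system (3.2), there are three possibilities. The linear system is inconsistent, or $G$ has negative discriminant on its solution line, or two additional scalars satisfy Vieta's relations and give the solutions. These conditions also have the required form.

Only boundedly many algebraic numbers have been adjoined. Hence Lemma 2.5 decides whether some $u\in U$ has $p^*(u)\ge t$, and finds one if so. Bisection on $t$ completes the proof. $\square$

An exact convex relaxation gives a second route to tractability, which also applies to curved sets.

**Proposition 3.4.** *Fix $m$ and $k$, and suppose that Assumption 2.1 holds. Let $f_0,\dots,f_k$ be given quadratic functions of $(u,y)$ over a real number field, convex in $y$. Suppose that for each $u\in U$ the problem $\inf_y\{f_0:f_1,\dots,f_k\le0\}$ satisfies the Slater condition and has value $p^*(u)$. Then (MM) can be solved in polynomial time.*

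*Proof.* Put $L=f_0+\sum_i\lambda_if_i$. By convex duality, $p^*(u)\ge t$ exactly when some $\lambda\ge0$ and $y$ satisfy $\|\nabla_yL\|^2=0$ and $L\ge t$. Apply Lemma 2.5 and bisection. $\square$

The two CQRs of [14] have this form. Thus (MM) is polynomially solvable whenever the hypotheses of Theorem 4.1 of [14] hold for every $u\in U$.

## 4. HARDNESS OVER CURVED SETS

We show that the inner player on a curved set can select the largest of many numbers. An *$(N,\eta)$-selector* for $F$ consists of an affine map $\xi:\mathbb R^n\to\mathbb R^N$ and a quadratic function $\Pi$ such that

$$\Big|\min_{x\in F}\big(\Pi(x)-c^T\xi(x)\big)+\|c\|_\infty\Big|\le\eta\qquad\text{whenever }\|c\|\le1.$$

We first construct a quartic function with this behavior.

**Lemma 4.1.** *Let $K$ be a symmetric $N\times N$ matrix with $\|K\|\le1$, whose extreme eigenvalues differ by $\theta>0$. There are a matrix $S$, an invertible matrix $V$ with unit columns, and a number $\Gamma\ge\max\{1,\|S\|,\|V^{-1}\|\}$, with $\log\Gamma$ polynomial in $N$ and $\log(4/\theta)$, such that the following holds. For $M>0$ and $\|c\|\le1$, the function*

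$$\Theta(z,\sigma)=M\big(\|Sz\|^2-\sigma^2\big)-c^TV^{-1}z$$

*satisfies $\Theta(z,z^TKz)=\mp c_j$ at $z=\pm Ve_j$, and*

$$\Theta(z,z^TKz)\ge-\|c\|_\infty-\frac{\Gamma^2}{4M}\qquad\text{for }\|z\|\le1.\tag{4.1}$$

*Proof.* We first find an orthonormal basis in which the diagonal entries of $K$ are well separated. This is a quantitative special case of Horn's theorem [16].

Start with an eigenbasis and fix its vectors one at a time. Suppose that $K$ is diagonal on the vectors not yet fixed, with extreme entries $k_-<k_+$, and put $\theta'=k_+-k_-$. Rotating the two corresponding vectors gives entries $\kappa$ and $k_-+k_+-\kappa$, for any prescribed $\kappa\in[k_-,k_+]$. Choose $\kappa$ so that these entries are at least $\theta'/(4N)$ from each other and from the other $N-2$ diagonal entries. The excluded values have total length at most $\theta'(N-2+\frac14)/N<\theta'$.

Fix the first rotated vector. On the remaining vectors, $K$ is still diagonal, and if at least two remain, its extreme entries differ by at least $\theta'/(4N)$. In the end, the diagonal entries $\kappa_1,\dots,\kappa_N$ differ pairwise by at least $\gamma=\theta(4N)^{-N}$.

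In this basis, let $S$ be upper triangular with $S+S^T=2K$. Its eigenvalues are the $\kappa_j$. Let the columns of $V$ be corresponding unit eigenvectors. Back substitution bounds $\log\|V^{-1}\|$ by a polynomial in $N$ and $\log(1/\gamma)$.

For a unit vector $z$, put $\kappa=z^TKz=z^TSz$ and $r=\|Sz-\kappa z\|$. Then

$$\|Sz\|^2-\kappa^2=r^2,$$

which gives the values at $\pm Ve_j$. Let $\kappa_j$ be the eigenvalue nearest to $\kappa$, and write $V^{-1}z=\alpha e_j+w$ with $w_j=0$. The other eigenvalues are at least $\gamma/2$ from $\kappa$, so $\|w\|\le2\|V^{-1}\|r/\gamma$. Also $|\alpha|=\|z-Vw\|\le1+\|V\|\|w\|$. Therefore $c^TV^{-1}z\le\|c\|_\infty+\Gamma r$ for a suitable $\Gamma$.

At the point $\tau z$, with $0\le\tau\le1$, the left side of (4.1) is thus at least $M\tau^2r^2-\Gamma\tau r-\|c\|_\infty$. This proves (4.1). $\square$

The quartic term $(z^TKz)^2$ will come from the curvature of the intersection of two constraint surfaces.

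**Lemma 4.2.** *Suppose that Assumptions 2.1, 2.2 and Condition 2 hold, that $N\ge4$, and that $n>m(2N+5)$. One can compute in polynomial time two constraints $g,h$, the second up to sign, a point $x_0\in F$ at which exactly these two are active, and a subspace $W$ of dimension $N+2$, with the following properties. If $B$ and $C$ are the matrices of $g$ and $h$, then $C\succ0$ on $W$, the space*

$$T=\{y\in W:\nabla g(x_0)^Ty=\nabla h(x_0)^Ty=0\}$$

*has dimension $N$, and $B$ is not a multiple of $C$ on $T$.*

*Proof.* **Step 1: a pair of large rank.** We claim that some pair as in Condition 2 has a member whose matrix has rank at least $2N+3$. Take any such pair, and suppose that both ranks are at most $2N+2$. Let $g$ be one member, active at $x\in F$. It is not reducible.

Since $n>m(2N+5)$, there is $z\ne0$ with $B_jz=0$ and $b_j^Tz=0$ for every $j$ with $\operatorname{Rank}(B_j)\le2N+4$. All these constraints, including $g$, are constant along $x+\mathbb Rz$. At the last point of this line in $F$, a constraint $h$ of rank at least $2N+5$ is active. So $g$ and $h$ meet. Every combination involving $h$ has a Hessian of rank at least three and is not reducible. This proves the claim.

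After a change of sign, $C$ has at least $N+2\ge6$ positive eigenvalues.

**Step 2: a point with independent curvatures.** By Assumption 2.2, there is a nonempty connected manifold $\Sigma\subset F$ of dimension $n-2$ on which exactly $g$ and $h$ are active. Let $T_x$ be its tangent space at $x$. Suppose that $B=\tau(x)C$ on $T_x$ for every $x\in\Sigma$.

The form $C$ does not vanish on $T_x\cap T_{x'}$, whose codimension is at most four. Hence $\tau$ is constant. Replacing $g$ by $g-\tau h$ for this argument, we may assume that $B$ vanishes on every $T_x$.

Take a curve in $\Sigma$ with velocity $v$ and acceleration $w$ at $x$, where $v^TCv\ne0$. Differentiation gives

$$w^TBv=0,\qquad\nabla g^Tw=-2v^TBv=0,\qquad\nabla h^Tw=-2v^TCv\ne0.$$

Thus $T_x$ and $w$ span $\nabla g^\perp$, and $Bv$ is orthogonal to both. So $Bv$ is parallel to $\nabla g$. By continuity, this holds for all $v\in T_x$. Since $2Bv$ is the derivative of $\nabla g$ along $v$, the direction of $\nabla g$ is constant on $\Sigma$. Hence $\Sigma$ lies in a hyperplane $\{\ell=0\}$ with this normal.

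On that hyperplane, $h$ has rank at least three and is irreducible over $\mathbb C$. The manifold $\Sigma$ has dimension $n-2$, so it is Zariski dense in the zero set of this restriction. As $g$ vanishes on $\Sigma$, we get $g=\tau'h$ on the hyperplane. Then $\ell$ divides $g-\tau'h$, contrary to the choice of the pair.

Therefore $B$ is not a multiple of $C$ on $T_{x_0}$ for some $x_0\in\Sigma$.

**Step 3: computation.** The form $C$ has at least four positive eigenvalues on $T_{x_0}$. A nonzero quadratic form cannot vanish on an open set. Hence there are $v_1,v_2\in T_{x_0}$ that span a plane on which $C\succ0$ and have different ratios $v^TBv/v^TCv$. Complete them to a basis of a four-dimensional subspace of $T_{x_0}$ on which $C\succ0$. Perturb the last two vectors slightly, to $v_3,v_4$, so that $\nabla g(x_0)$ and $\nabla h(x_0)$ are independent on their span.

These requirements on $(x_0,v_1,\dots,v_4)$ are polynomial conditions on boundedly many quadratic functions. Naming the values of those functions by scalars, we can find a solution by Lemma 2.5, after trying all pairs and signs for which $C$ has at least $N+2$ positive eigenvalues. Finally, extend the span of the $v_i$ to a subspace $W$ of dimension $N+2$ on which $C\succ0$. $\square$

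**Proposition 4.3.** *Under the hypotheses of Lemma 4.2, for every rational $\eta\in(0,1)$, a rational $(N,\eta)$-selector for $F$ can be computed in time polynomial in the input size and $\log(1/\eta)$.*

*Proof.* On $x_0+W$, use $C$-orthonormal coordinates $y=(v,s)\in\mathbb R^N\times\mathbb R^2$, centered at $x_0$, in which $T=\{s=0\}$. After scaling $g$,

$$g=y^TBy-\ell_1(s),\qquad h=\|y\|^2-\ell_2(s),\qquad\|B\|\le1,$$

where the linear map $\ell=(\ell_1,\ell_2)$ is invertible. Apply Lemma 4.1 to $K=B|_T$, and enlarge $\Gamma$ so that $\|s\|\le\Gamma\|\ell(s)\|_\infty$. Put $M=\Gamma^2/\eta$. Let $\delta\le1/4$ be chosen below, and set $\rho=\delta/(3\Gamma)$.

For $x\in\mathbb R^n$, let $x'$ be its orthogonal projection onto $x_0+W$, with coordinates $y=(v,s)$. The quantities

$$z=v/\rho,\qquad\sigma=\ell_1(s)/\rho^2,\qquad t=\ell_2(s)/\rho^2$$

are affine in $x$. Define $\xi=V^{-1}z$ and

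$$\Pi=M\big(\|Sz\|^2-\sigma^2\big)+\frac{2M}{\delta^2}(t-1)^2+M'\big(|g(x)|+|h(x)|+\|x-x'\|^2\big).$$

On $F$ this is a quadratic polynomial, since $g$ and $h$ have fixed signs there. Below, the constants in $O(\cdot)$ are absolute.

*Upper bound.* Fix $z=\pm Ve_j$, and put $y=(\rho z,s)$. The map $s\mapsto\ell^{-1}(y^TBy,\|y\|^2)$ sends the disc $\|s\|\le2\Gamma\rho^2$ into itself. By Brouwer's theorem it has a fixed point, at which $g=h=0$. For small $\delta$, the other constraints remain negative, so this point is in $F$.

At this point $\|s\|\le\delta\rho$, and hence $|t-1|\le\delta^2$ and $|\sigma-z^TKz|\le3\delta$. Lemma 4.1 gives $\Pi-c^T\xi=\mp c_j+O(M\delta)$. So the minimum is at most $-\|c\|_\infty+O(M\delta)$.

*Lower bound.* It suffices to consider $x\in F$ with $\Pi-c^T\xi\le0$. Since $F$ is bounded, we can choose $M'$, after all other parameters, so that this inequality forces $|g(x')|,|h(x')|\le\rho^3$. With $\tau=\|y\|^2/\rho^2$, we then have

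$$|t-\tau|\le\rho,\qquad|\sigma-y^TBy/\rho^2|\le\rho,\qquad|\sigma|\le\tau+1.$$

It follows that

$$\frac{2M}{\delta^2}(t-1)^2\le M\sigma^2+\Gamma\|z\|\le2M(\tau+1)^2.$$

Thus $|\tau-1|\le\delta(\tau+2)$, which gives $\tau\le2$ and $|\tau-1|\le4\delta$. Therefore $|\sigma|,|t|\le3$ and $\|s\|\le3\Gamma\rho^2=\delta\rho$. So $(z,\sigma)$ is within $O(\delta)$ of a point $(\hat z,\hat z^TK\hat z)$ with $\|\hat z\|\le1$. By (4.1),

$$\Pi-c^T\xi\ge\Theta(z,\sigma)\ge-\|c\|_\infty-\eta/4-O(M\Gamma^2\delta).$$

Choose $\delta$ so that both $O(\cdot)$ terms are at most $\eta/4$. The data from Lemma 4.2 are algebraic numbers of polynomial size. Hence $\Gamma$, $1/\delta$ and $M'$ can be taken with polynomially many bits. The coordinates, rotations and eigenvectors used above can be approximated to any number of bits in polynomial time. Rounding the coefficients of $\Pi$ and $\xi$, with total error at most $\eta/4$ on $F$, completes the proof. $\square$

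For particular ellipsoids, large coefficients are unnecessary.

**Example 4.4.** Let $s_j=j/(2N)$ and $x=(z,s)\in\mathbb R^N\times\mathbb R$. Define $F$ by

$$g_1=\sum_{j=1}^N(1-s_j^2)z_j^2+s^2-1\le0,\qquad g_2=g_1+\sum_{j=1}^Ns_jz_j^2-s\le0.\tag{4.2}$$

Both constraints are ellipsoids with the origin in their interior. Their matrices are diagonal, with entries in $[3/4,5/4]$. If both are active, then $z\ne0$ and $s>0$. A relation $\nabla(g_2-g_1)=\tau\nabla g_1$ would then require both $\tau>0$ and $2\tau s=-1$. So Assumption 2.2 holds.

Put $\Delta=\|z\|^2-1$, $E=\sum_jz_j^2(s_j-s)^2$ and $\Pi_0=\Delta-4(g_1+g_2)$. Expansion gives

$$(1+s^2)\Delta=E+(1-2s)g_1+2sg_2.$$

On $F$ we have $|s|\le1$, so $\Pi_0\ge E/2$ and $\Pi_0\ge\Delta$. Let $s_j$ be nearest to $s$. Then

$$\sum_{i\ne j}z_i^2\le16N^2E\le32N^2\Pi_0,\qquad|z_j|\le1+\Pi_0/2.$$

For $\|c\|\le1$, this gives $c^Tz\le\|c\|_\infty+\Pi_0/2+6N\sqrt{\Pi_0}$. Also, $\Pi_0$ vanishes at the feasible points $(\pm e_j,s_j)$. Hence $\xi=z$ and $\Pi=(1+9N^2/\eta)\Pi_0$ form an $(N,\eta)$-selector.

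A selector lets the inner player enforce many constraints at once. We state the reduction for any number of moves.

**Lemma 4.5.** *Consider a quantified 3-CNF formula with $j$ alternating blocks, the last existential. One can compute in polynomial time integers $N\ge4$, $\Lambda\ge1$ and a quadratic function $f$ in $j$ blocks of variables, fewer than $N$ variables in all, with the following property. Let the blocks be chosen in order from balls of radius $N$. The maximizer chooses the existential variables $u$, and the minimizer the universal variables $w$. Then the game with payoff*

$$f(u,w)-\Lambda\|(1,u)\|_\infty\tag{4.3}$$

*has value $0$ if the formula is true, and at most $-1$ otherwise. All numerators and denominators are polynomially bounded.*

*Proof.* Represent each $0/1$ variable as an affine function of a $\pm1$ variable. For a clause with literals $l_1,l_2,l_3$, add two $0/1$ variables $r_1,r_2$ to the last block, and take the term $-(l_1+l_2+l_3-1-r_1-r_2)^2$. Let $f_0$ be the sum of these terms. The game with payoff $f_0$ on sign vectors has the stated value.

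For each $w_l$, add two more $0/1$ variables $s_l^\pm$ to the last block. Choose $N\ge4$ larger than the total number of variables. Set

$$f_1=f_0+\Lambda_0\sum_l\Big[1-w_l^2+(N+2)\big(s_l^+(w_l-1)-s_l^-(w_l+1)\big)\Big],$$

$$f_2=f_1-\Lambda_1\Big[\sum_l(1-u_l^2)+N(N+2)\big(\|(1,u)\|_\infty-1\big)\Big].$$

Here $\Lambda_i$ is a positive integer Lipschitz constant of $f_i$, in the $\ell_1$ norm, for variables in $[-N,N]$. The function $f_2$ has the form (4.3). We use the inequality

$$1-y^2+(N+2)(|y|-1)_+\ge|y-\operatorname{sign}y|\qquad(|y|\le N),$$

with $\operatorname{sign}0=1$.

If $u$ is a sign vector, and $s_l^\pm=1$ exactly when $\pm w_l>1$, then $f_2=f_1\ge f_0(u,\operatorname{sign}w)$. If $w$ is a sign vector, then $f_2\le f_1(\operatorname{sign}u,w)\le f_0(\operatorname{sign}u,w)$. Each player therefore secures the value of the discrete game by playing an optimal discrete strategy against the signs of the opponent's moves. $\square$

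A *curved sequence* is a sequence of sets $F_n\subset\mathbb R^n$, $n\ge n_0$, with a fixed number $m$ of constraints, that satisfy Assumptions 2.1, 2.2 and Condition 2 and whose data are computable in time polynomial in $n$. An example is $F_n=\{\|x\|^2\le1,\ x_1^2+x_2^2\le1/2\}$ for $n\ge5$.

**Theorem 4.6.** *For every curved sequence, it is NP-hard to distinguish $v^*\ge1$ from $v^*\le-1$ in (MM) when $U$ is a ball and $F$ belongs to the sequence. For the sets (4.2), this is strongly NP-hard, even with $A$ diagonal.*

*Proof.* Apply Lemma 4.5 with $j=1$, and choose $n\ge n_0$ with $n>m(2N+5)$ and $n=O(N)$. By Proposition 4.3, compute an $(N,\eta)$-selector for $F_n$ with $\eta=1/(4\Lambda N^2)$. Let $c(u)=(1,u)/N^2$, padded with zeros, so that $\|c(u)\|\le1$. Put

$$q(u,x)=f(u)+\Lambda N^2\big(\Pi(x)-c(u)^T\xi(x)\big).$$

Then $p^*(u)$ is within $1/4$ of (4.3). Thus $v^*\ge-1/4$ for a satisfiable formula, and $v^*\le-3/4$ otherwise. Replace $q$ by $4q+2$.

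With the selector of Example 4.4, the matrix $A$ is diagonal and all numerators and denominators are polynomially bounded. $\square$

### 4.1. More than two moves

Let two players alternately choose $x_1\in X_1,\dots,x_k\in X_k$, each knowing the earlier choices. The first player maximizes a rational quadratic function of $(x_1,\dots,x_k)$, and the second minimizes it. The sets $X_1,\dots,X_{k-1}$ are balls.

The *$k$-move problem* is the promise problem of distinguishing value at least $1$ from value at most $-1$. Since the payoff can be shifted and scaled, this covers any threshold and any accuracy given in binary.

**Theorem 4.7.** *Fix $m$.*

1. *For fixed $k\ge3$, the $k$-move problem is in $\Sigma^p_{k-2}$ if $X_k$ is flat and satisfies Assumptions 2.1 and 2.2. It is $\Sigma^p_{k-2}$-complete if $X_k$ is a ball.*
2. *For fixed $k\ge2$ and every curved sequence, it is $\Sigma^p_{k-1}$-complete if $X_k$ belongs to the sequence.*
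3. *If $k$ is part of the input and all sets are balls, it is PSPACE-complete.*

*Proof.* Restricting moves in balls to a grid with polynomially many bits changes the value by at most $1/4$. In (1), do this for the first $k-2$ moves, and evaluate the last two by Theorem 3.3. In (2), do it for the first $k-1$ moves, and evaluate the last by Lemma 2.5 and bisection. In (3), do it for all moves and search the game tree recursively. This proves the upper bounds.

For the formulas of Lemma 4.5, deciding whether the owner of the first block wins is $\Sigma_j^p$-complete for fixed $j$, and PSPACE-complete for unrestricted $j$ [22]. If the first block is universal, we negate the final payoff. For (2), append a selector as in Theorem 4.6. This gives $j+1$ moves.

For (1) and (3), use Lemma 4.1 with $K=e_1e_1^T$. For large $M$, the minimum of $\Theta(z,z_1^2)$ over $\|z\|\le1$ approximates $-\|c\|_\infty$. Its only nonquadratic term is $-Mz_1^4$. Expanding $\sqrt{1+\rho^2z_1^2}$ gives, uniformly for $|z_1|\le1$,

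$$-z_1^4=\max_{y\in\mathbb R^2,\ \|y\|\le1}\ \frac4{\rho^4}\big(2y_1+2\rho z_1y_2-2-\rho^2z_1^2\big)+O(\rho^2).$$

Thus a minimization over a ball, followed by a maximization over a disc, replaces the selector. All parameters have polynomially many bits. This gives $j+2$ moves. $\square$

### 4.2. Comparison with related results from the literature

The algorithms of [2, 9, 13, 21] concern one player. Theorem 3.3 adds an opponent for flat inner sets. Theorem 4.6 shows that, unless P = NP, no curved sequence can be added to that class.

The enumeration of pieces in Lemma 3.1 follows an idea of Bienstock and Michalka [10] for balls and half-spaces. Local minimizers under one quadratic constraint are studied in [20, 23]. The additional ingredient here is a certificate of bounded size that works for all linear terms at once.

The NP-hardness of robust quadratic constraints over intersections of ellipsoids [7], and Jeroslow's hierarchy for multilevel linear programs [17], use a growing number of constraints. In Theorem 4.6, three constraints in total suffice, and each player's own problem is polynomially solvable. Nonconcavity in $u$ is essential to our reduction: if $q_0$ is concave and $U$ is convex, then (MM) is a convex problem for every $F$. The recent work [8] concerns local solutions of quadratic min–max problems, whereas we consider the global value.

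Theorem 4.6 also limits the search for simple relaxations proposed in [14]. Unless P = NP, no polynomial-time construction of relaxations of the form in Proposition 3.4 is exact for all payoffs on a curved sequence. This remains so for (4.2) with diagonal $A$, which is within the simultaneously diagonalizable setting of [6].

Finally, Basu and Zell [5] bound polynomially any fixed number of the lowest Betti numbers of a projection of a compact set defined by few quadratic inequalities. Such a bound cannot hold for all Betti numbers. Take $f_1=0$, $\Lambda_1=1$ and $u\in\mathbb R^d$ in the proof of Lemma 4.5, with $N=d+1\ge4$. Use (4.2) to realize $f_2$ within $1/4$ as $p^*(u)$. The projection of

$$\{(u,x):\|u\|\le N,\ x\in F,\ q(u,x)\le-1/2\}$$

omits every sign vector but contains the $\ell_1$ sphere of radius $3/4$ around it. By Alexander duality, its $(d-1)$st Betti number is at least $2^d$.

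## 5. CONCLUSIONS

For bounded inner sets with a fixed number of quadratic constraints and independent active gradients, a test on pairs of constraints determines the complexity of quadratic max–min optimization. Flat sets give polynomial solvability for all payoffs, and every curved sequence gives NP-hardness. On curved sets, exactness conditions such as those of [14] therefore identify tractable instances of an NP-hard problem.

Our algorithm has a large exponent depending on $m$ and is not intended for practical use. We have not classified sets that violate Assumption 2.2, or inner constraints that depend on $u$. It also remains to determine which curved sequences give strong NP-hardness.
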